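# Sorting in Market Entry Games: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duffy and Hopkins predict that learning in a market entry game sorts the players into entrants and non-entrants. We give a short, self-contained proof. If payoffs are linear and strictly positive and capacity is not an integer, then from any positive initial propensities the basic reinforcement model of Erev and Roth converges with probability one to a pure Nash equilibrium. The proof needs no approximating differential equation, no general theorem on avoiding saddlepoints and no perturbation of the learning rule. Its deepest input is the convergence of $L^2$-bounded martingales. Mixed equilibria are excluded by comparing just two players, whose propensities would have to separate faster than bounded payoffs allow. The same lemmas give the companion result for exponential stochastic fictitious play with sufficiently little noise.

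*Journal of Economic Literature* classification numbers: C72, D83.

Keywords: Market Entry Games, Reinforcement Learning, Fictitious Play, Martingales.

## 1 Introduction

When several identical firms consider a market that has room for only some of them, equilibrium theory does not say how they will divide it. They may all randomize, they may split into entrants and non-entrants, or some may randomize while others do not. Duffy and Hopkins (2001, 2005) argue that learning settles the matter. Their main theoretical result, Proposition 1, is that reinforcement learning leads with probability one to a pure equilibrium, provided that payoffs are positive and capacity is not an integer. They call this outcome sorting. Their Proposition 2 is the counterpart for stochastic fictitious play with small noise.[^1]

How much mathematics does this conclusion require? The original argument approximates learning by the replicator dynamics, with $N-1$ further equations for the players' relative speeds of learning. It obtains convergence from a theorem of Benaïm (1999), analyzes the eigenvalues at every rest point, and discards the unstable points by the theorem of Pemantle (1990), whose proof uses invariant manifolds. Pemantle's noise condition fails on the boundary of the strategy space, so the 2001 proof is carried out for a perturbed updating rule.

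Later work has refined this approach. Hopkins and Posch (2005) supply a separate theory of boundary points for the unperturbed rule. Raimond and Tarrès (2023) prove general nonconvergence theorems that require nondegenerate noise only in unstable directions. For stochastic fictitious play, Swenson and Poor (2019) treat regular potential games with two actions per player, taking from Hofbauer and Sandholm (2002) the fact that limits are linearly stable. Bou Dagher et al. (2026) obtain sorting by other means, but for a mean-field partial differential equation. We know of no earlier proof for the stochastic process itself that dispenses with general stochastic approximation theory.

In this paper we give such a proof, for the unperturbed rule. It rests on two observations. First, at any mixed equilibrium two players randomize with the same probability. The differences between their propensities have an exactly linear expected motion, in which the other players affect only the coefficients. It therefore does not matter whether those other players are near the boundary. Second, a suitable quadratic form in these differences, divided by time, has a drift that dominates its variance. The strong law for martingales then forces it to grow at an impossible rate.

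These two steps are the contribution of the paper. The other ingredients are borrowed, although we prove them all. The potential functions are those of Duffy and Hopkins (see also Monderer and Shapley, 1996). Lemma 1 is a form of the classical strong law associated with Lévy and with Dubins and Freedman (1965); see Williams (1991, Ch. 12). Lemma 2 is a standard argument for stochastic gradient methods (compare Bertsekas and Tsitsiklis, 2000). Eliminating an inferior action by comparing the growth of propensities follows the spirit of Beggs (2005) and Hopkins and Posch (2005). Indefinite quadratic forms are the classical test for instability of Liapunov and Chetaev, and Nevel'son and Has'minskii (1976) already use Liapunov functions to exclude limits of stochastic algorithms.

[^1]: The numbering of their results, and our description of their proof, refer to the September 2001 text. There, a "generic" capacity means one that is not an integer.

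## 2 The Game

Each of $N\ge2$ players either enters ($\delta^i=1$) or stays out ($\delta^i=0$). With $m=\sum_j\delta^j$ entrants, player $i$ receives

$$\pi^i=v+\delta^i\,r(c-m). \tag{1}$$

Here $v,r>0$. Throughout, the capacity $c\in(1,N)$ is not an integer.

### 2.1 Nash Equilibria

If the players enter independently with probabilities $y=(y^1,\dots,y^N)$, the expected gain to player $i$ from entering rather than staying out is

$$g^i(y)=r\Big(c-1-\sum_{j\ne i}y^j\Big).$$

Thus $y$ is a Nash equilibrium if and only if $y^i=1$ whenever $g^i(y)>0$ and $y^i=0$ whenever $g^i(y)<0$. No $g^i$ vanishes at a pure profile, and the pure equilibria are the profiles with $\lfloor c\rfloor$ entrants. We use two identities:

$$g^i=\partial_iV,\quad\text{where } V(y)=r(c-1)\sum_jy^j-r\sum_{j<k}y^jy^k, \tag{2}$$

$$g^i(y)-g^j(y)=r(y^i-y^j). \tag{3}$$

Call $y$ a *rest point* if $y^i(1-y^i)g^i(y)=0$ for all $i$. Every Nash equilibrium is a rest point. Suppose that at a rest point exactly $k\ge1$ players randomize and $\ell$ enter for sure. Those who randomize have $g^i=0$, so by (3) they share one entry probability $p$, and $(k-1)p=c-1-\ell$. The right side is not zero. Hence $k\ge2$, and $p$ is determined by $k$ and $\ell$. We conclude that *there are finitely many rest points, and at any that is not pure, two players enter with the same probability $p\in(0,1)$.*

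### 2.2 Perturbed Equilibria

Let $\Lambda(t)=1/(1+e^{-t})$ and $\beta>0$. A *perturbed equilibrium* is a fixed point of the map $F_\beta$ with coordinates $F^i_\beta(y)=\Lambda(\beta g^i(y))$. This notion is needed only for Proposition 2.

## 3 Models of Learning

The game is played in periods $n=1,2,\dots$. Player $i$ begins period $n$ with a propensity $a^i_n$ to enter and a propensity $b^i_n$ to stay out, the initial values being given constants. These determine her entry probability $y^i_n$. Given the past, the players choose independently. We write $E_n$ for expectation given the play before period $n$, and $\Delta Z_n=Z_{n+1}-Z_n$ for any sequence $Z$.

### 3.1 Simple Reinforcement

In the basic model of Erev and Roth (1998), choice is proportional to propensity, and the payoff received is credited to the action taken:

$$y^i_n=\frac{a^i_n}{Q^i_n},\qquad \Delta a^i_n=\delta^i_n\big(v+r(c-m_n)\big),\qquad \Delta b^i_n=(1-\delta^i_n)v, \tag{4}$$

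where $Q^i_n=a^i_n+b^i_n$. As in Duffy and Hopkins, initial propensities and payoffs are strictly positive. That is, the smallest payoff $\underline\pi=v+r(c-N)$ exceeds zero. Each $Q^i_n$ therefore lies between two positive constant multiples of $n$.

### 3.2 Hypothetical Reinforcement

In stochastic fictitious play, both actions are credited with what they would have earned, and choice is exponential:

$$y^i_n=\Lambda\Big(\beta\,\frac{a^i_n-b^i_n}{n}\Big),\qquad \Delta a^i_n=v+g^i(\delta_n),\qquad \Delta b^i_n=v. \tag{5}$$

No positivity assumption is needed here.

## 4 Learning Dynamics

Under simple reinforcement, three things happen. The potential $V$ rises on average, up to a summable error, and this brings play to a rest point. An action that is better in the limit has a propensity that grows faster, so the rest point is a Nash equilibrium. Finally, by (3), of any two players the one who is more likely to enter also gains more from entry. Chance differences between two randomizing players are therefore amplified. The Appendix makes each of these statements precise and proves the following.

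**Proposition 1** *Suppose that $c$ is not an integer and that all payoffs and initial propensities are strictly positive. Under the reinforcement rule (4), with probability one $y_n$ converges to a pure Nash equilibrium.*

The same amplification operates under fictitious play, once choices are sufficiently sensitive to payoffs.

**Proposition 2** *Suppose that $c$ is not an integer. Each pure Nash equilibrium $\bar y$ has a neighborhood that, for all sufficiently large $\beta$, contains exactly one perturbed equilibrium, and this tends to $\bar y$ as $\beta\to\infty$. For all sufficiently large $\beta$ and any initial propensities, under rule (5) with probability one $y_n$ converges to one of these perturbed equilibria.*

## 5 Conclusions

Sorting in the linear entry game with non-integer capacity follows from a potential function and a comparison between two players. The comparison treats interior and boundary mixed equilibria alike, which is why the learning rule need not be altered. It relies on the symmetry of the players, however, and is not a substitute for the general nonconvergence theorems in other games.

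## Appendix

All processes in the lemmas are adapted, meaning that the $n$th term is determined by the play before period $n$. In particular, each term takes finitely many values. Asymptotic notation is understood path by path, while quantities called constants are not random. We write $Z_n\sim D_n$ for $Z_n/D_n\to1$.

The first lemma says that a process follows its drift when the drift dominates the variance.

**Lemma 1** *Given a process $Z_n$, let $\mu_n=E_n\Delta Z_n$ and $D_n=\sum_{k<n}\mu_k$. Then $Z_n\sim D_n$ on almost every path on which $D_n\to\infty$ and, for some $K>0$, $E_n(\Delta Z_n)^2\le K\mu_n$ for all large $n$. The last condition is automatic if the increments are nonnegative and bounded by a constant.*

**Proof:** Put $e_n=\Delta Z_n-\mu_n$ and $S_n=1+\sum_{k\le n}E_k(\Delta Z_k)^2$, with $S_0=1$. Since $S_k$ is known before period $k$, the sums $\sum_{k\le n}e_k/S_k$ form a martingale. It is bounded in $L^2$, because

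$$\sum_k\frac{E_ke_k^2}{S_k^2}\le\sum_k\Big(\frac1{S_{k-1}}-\frac1{S_k}\Big)\le1,$$

and so it converges almost surely. Summing by parts, $\sum_{k\le n}e_k$ is bounded if $S_n$ is bounded, and is $o(S_n)$ otherwise (Kronecker's lemma). On the paths in question $S_n=O(D_{n+1})$. Hence $Z_{n+1}-Z_1-D_{n+1}=\sum_{k\le n}e_k=o(D_{n+1})$. ∎

The second lemma gives convergence to rest points.

**Lemma 2** *Let $y_n$ take values in a closed cube contained in $[0,1]^N$, and let $W$ be smooth on a neighborhood of that cube. Suppose that for constants $C,\eta>0$ and all $i,n$,*

$$|\Delta y^i_n|\le\frac Cn,\qquad \big|E_n\Delta y^i_n-\gamma^i_n\,y^i_n(1-y^i_n)\,\partial_iW(y_n)\big|\le\frac C{n^2},\qquad\text{where }\gamma^i_n\ge\frac\eta n.$$

*Then $h(y_n)\to0$ almost surely, where $h(y)=\sum_iy^i(1-y^i)(\partial_iW(y))^2$.*

**Proof:** By Taylor's formula, $E_n\Delta W(y_n)\ge\eta h(y_n)/n-C'/n^2$ for a constant $C'$. Take expectations and sum. As $W$ is bounded, $\sum_nh(y_n)/n$ has finite mean and so is almost surely finite.

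Also $|\Delta h(y_n)|\le L/n$ for a constant $L>0$. If $h(y_n)\ge2\varepsilon$, then $h(y_k)\ge\varepsilon$ for $n\le k\le(1+\varepsilon/L)n$, and these terms contribute at least $\varepsilon\log(1+\varepsilon/L)$ to the series. The tails of the series tend to zero, so for each $\varepsilon>0$ this happens for only finitely many $n$. ∎

The third lemma is the one that excludes mixed equilibria.

**Lemma 3** *Let $X_n,Y_n$ have increments bounded by a constant, and put $R_n=(X_n^2+Y_n^2)^{1/2}$. There is probability zero that both of the following hold:*

*(a) $nE_n\Delta X_n=\rho_nX_n+o(R_n)$ and $nE_n\Delta Y_n=o(R_n)$, where $\liminf\rho_n>1$;*

*(b) $\liminf E_n(\Delta X_n)^2>0$.*

**Proof:** By taking a countable union, we may replace (b) by $\liminf E_n(\Delta X_n)^2>2\eta$ for a constant $\eta>0$. Multiplying $Y$ by a small positive constant does not affect (a), so we may also assume $(\Delta Y_n)^2\le\eta$. Define

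$$Z_n=\frac{X_n^2-Y_n^2}{n},$$

with $\mu_n$ and $D_n$ as in Lemma 1. Then

$$(n+1)\Delta Z_n=2X_n\Delta X_n-2Y_n\Delta Y_n+(\Delta X_n)^2-(\Delta Y_n)^2-Z_n. \tag{6}$$

Now $|Z_n|\le R_n^2/n$, and $R_n/n$ is bounded by a constant. So for a constant $C$,

$$|Z_n|\le Cn,\qquad |\Delta Z_n|\le C(R_n+1)/n. \tag{7}$$

Consider a path satisfying (a) and (b). Applying $E_n$ to (6) gives, for large $n$,

$$(n+1)\mu_n\ge\frac{(2\rho_n-1)X_n^2+Y_n^2+o(R_n^2)}{n}+\eta.$$

Choose $\rho$ with $1<\rho<\liminf\rho_n$. Since $2\rho-1>\rho$, for large $n$ we have

$$n\mu_n\ge\frac{\rho X_n^2+Y_n^2/2}{n}+\frac\eta2. \tag{8}$$

We use (8) twice. First, it gives $\mu_n\ge(R_n^2+\eta n)/(2n^2)$. Hence $D_n\to\infty$ and, by (7), $E_n(\Delta Z_n)^2=O(\mu_n)$. Outside a null set, Lemma 1 yields $Z_n\sim D_n$.

Second, it gives $n\mu_n\ge\rho Z_n$, so that

$$\frac{D_{n+1}}{D_n}=1+\frac{\mu_n}{D_n}\ge1+\frac{\rho+o(1)}n.$$

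Taking logarithms and summing, $Z_n\sim D_n\ge n^{\rho+o(1)}$. As $\rho>1$, this contradicts $|Z_n|\le Cn$. ∎

**Proof of Proposition 1:** *Step 1: play converges to a rest point.* By (4),

$$\Delta y^i_n=\frac{\pi^i_n(\delta^i_n-y^i_n)}{Q^i_{n+1}},\qquad E_n\big[\pi^i_n(\delta^i_n-y^i_n)\big]=y^i_n(1-y^i_n)g^i(y_n).$$

Replacing $Q^i_{n+1}$ by $Q^i_n$ changes $\Delta y^i_n$ by at most a constant times $n^{-2}$. By (2), Lemma 2 therefore applies with $W=V$ and $\gamma^i_n=1/Q^i_n$. Almost surely, then, every accumulation point of $y_n$ is a rest point. There are finitely many of these and $\Delta y_n\to0$, so $y_n$ converges to a rest point $\bar y$.

*Step 2: the limit is a Nash equilibrium.* Fix a player and omit her index. Let $T_n=\sum_{k<n}1/Q_k$, which tends to infinity. The four processes $a_n$, $b_n$, $\log a_n$ and $\log b_n$ have nonnegative increments bounded by a constant. Since $E_n\Delta a_n\ge\underline\pi a_1/Q_n$ and $E_n\Delta b_n\ge vb_1/Q_n$, Lemma 1 shows that $a_n,b_n\to\infty$ almost surely. Using $\log(1+x)=x+O(x^2)$, we obtain

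$$E_n\Delta\log a_n=\frac{v+g(\bar y)+o(1)}{Q_n},\qquad E_n\Delta\log b_n=\frac{v+o(1)}{Q_n}.$$

As $v+g(\bar y)\ge\underline\pi>0$, Lemma 1 applies to both logarithms, and almost surely

$$\log\frac{y_n}{1-y_n}=\log a_n-\log b_n=\big(g(\bar y)+o(1)\big)T_n.$$

So her entry probability tends to one if $g(\bar y)>0$ and to zero if $g(\bar y)<0$.

*Step 3: the limit is pure.* Fix one of the finitely many rest points $\bar y$ that are not pure, and two players $i\ne j$ with $\bar y^i=\bar y^j=p\in(0,1)$. It suffices to show that $y_n\to\bar y$ has probability zero. Put

$$A_n=a^i_n-a^j_n,\qquad B_n=b^j_n-b^i_n,\qquad d_n=y^i_n-y^j_n.$$

By (4),

$$\Delta A_n=(\delta^i_n-\delta^j_n)\big(v+r(c-m_n)\big),\qquad \Delta B_n=(\delta^i_n-\delta^j_n)v. \tag{9}$$

We have the exact identities

$$E_n\Delta A_n=\big(v+g^i(y_n)+ry^j_n\big)d_n,\qquad E_n\Delta B_n=vd_n,\qquad Q^i_nd_n=(1-y^j_n)A_n+y^j_nB_n. \tag{10}$$

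The first is $y^i_n(v+g^i(y_n))-y^j_n(v+g^j(y_n))$ rewritten by (3). The second is immediate from (9). The third holds because $Q^i_nd_n=(1-y^j_n)a^i_n-y^j_nb^i_n$, while $(1-y^j_n)a^j_n-y^j_nb^j_n=0$.

Now define

$$X_n=(1-p)A_n+pB_n,\qquad Y_n=vA_n-(v+rp)B_n.$$

These have bounded increments. The change of variables is invertible, so $A_n$ and $B_n$ are $O(R_n)$, with $R_n$ as in Lemma 3.

On the event $y_n\to\bar y$ we have $g^i(y_n)\to0$, so $E_n\Delta Q^i_n=v+y^i_ng^i(y_n)\to v$. By Lemma 1, $Q^i_n\sim vn$ almost surely on this event. Then (10) gives

$$E_n\Delta X_n=\big(v+rp(1-p)+o(1)\big)d_n,\qquad E_n\Delta Y_n=o(1)\,d_n,\qquad vn\,d_n=X_n+o(R_n).$$

Thus condition (a) of Lemma 3 holds with $\rho_n=1+rp(1-p)/v$. By (9), $|\Delta X_n|\ge\underline\pi\,|\delta^i_n-\delta^j_n|$. Since $E_n(\delta^i_n-\delta^j_n)^2\to2p(1-p)>0$, condition (b) holds too. By Lemma 3, the event has probability zero. ∎

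**Proof of Proposition 2:** Put $u^i_n=(a^i_n-b^i_n)/n$, so that

$$y^i_n=\Lambda(\beta u^i_n),\qquad \Delta u^i_n=\frac{g^i(\delta_n)-u^i_n}{n+1}.$$

The $u^i_n$ are bounded by a constant, so $y_n$ stays in a closed cube inside $(0,1)^N$. Let

$$W(y)=V(y)-\frac1\beta\sum_i\big(y^i\log y^i+(1-y^i)\log(1-y^i)\big).$$

Its critical points are the perturbed equilibria, and $\partial_iW(y_n)=g^i(y_n)-u^i_n=(n+1)E_n\Delta u^i_n$. Since $\Lambda'=\Lambda(1-\Lambda)$, Taylor's formula shows that Lemma 2 applies with $\gamma^i_n=\beta/(n+1)$. Almost surely, therefore, every accumulation point of $y_n$ is a perturbed equilibrium.

Around each of the finitely many Nash equilibria $\bar y$, take the box $\{y\in[0,1]^N:\max_i|y^i-\bar y^i|\le\varepsilon\}$. Fix $\varepsilon>0$, independently of $\beta$, so small that the boxes are disjoint, that no $g^i$ vanishes on the box of a pure equilibrium, and that $\varepsilon\le y^i\le1-\varepsilon$ on the box of $\bar y$ whenever $0<\bar y^i<1$.

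As $\beta\to\infty$, any limit $y$ of perturbed equilibria has $y^i=1$ where $g^i(y)>0$ and $y^i=0$ where $g^i(y)<0$, and so is a Nash equilibrium. By compactness, for large $\beta$ every perturbed equilibrium is within $\varepsilon/2$ of a Nash equilibrium. As $\Delta y_n\to0$, almost surely $y_n$ eventually remains in a single box.

Consider the box of an equilibrium that is not pure, at which players $i\ne j$ randomize. Put $X_n=n(u^i_n-u^j_n)$ and $Y_n=0$. By (3), $\Delta X_n=r(\delta^i_n-\delta^j_n)$. While $y_n$ is in the box, $E_n(\Delta X_n)^2\ge r^2\varepsilon^2$, and by the mean value theorem

$$nE_n\Delta X_n=nr(y^i_n-y^j_n)=\rho_nX_n\quad\text{with }\rho_n\ge r\beta\varepsilon(1-\varepsilon).$$

Once $r\beta\varepsilon(1-\varepsilon)>1$, Lemma 3 shows that eventually remaining in this box has probability zero.

Finally, on the box of a pure equilibrium $\bar y$, each $g^i$ is bounded away from zero, being positive for entrants and negative for the others. Hence $F_\beta\to\bar y$ uniformly there as $\beta\to\infty$. Its derivative tends uniformly to zero, because $\beta\Lambda'(\beta t)\le\beta e^{-\beta|t|}$. So for large $\beta$, $F_\beta$ is a contraction of the box into itself, and its unique fixed point tends to $\bar y$. If $y_n$ remains in this box, that fixed point is its only accumulation point, and hence its limit. ∎

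## References

Beggs, A.W. (2005). "On the convergence of reinforcement learning," *J. Econ. Theory*, **122**, 1-36.

Benaïm, M. (1999). "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*. Berlin: Springer-Verlag.

Bertsekas, D.P., Tsitsiklis, J.N. (2000). "Gradient convergence in gradient methods with errors," *SIAM J. Optim.*, **10**, 627-642.

Bou Dagher, E., Perepelitsa, M., Zatorska, E. (2026). "On a PDE model for learning in stochastic market entry games," arXiv:2603.06514.

Dubins, L.E., Freedman, D.A. (1965). "A sharper form of the Borel-Cantelli lemma and the strong law," *Ann. Math. Statist.*, **36**, 800-807.

Duffy, J., Hopkins, E. (2001). "Learning, information and sorting in market entry games: theory and evidence," working paper, September.

Duffy, J., Hopkins, E. (2005). "Learning, information, and sorting in market entry games: theory and evidence," *Games Econ. Behav.*, **51**, 31-62.

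Erev, I., Roth, A.E. (1998). "Predicting how people play games: reinforcement learning in experimental games with unique, mixed strategy equilibria," *Amer. Econ. Rev.*, **88**, 848-881.

Hofbauer, J., Sandholm, W.H. (2002). "On the global convergence of stochastic fictitious play," *Econometrica*, **70**, 2265-2294.

Hopkins, E., Posch, M. (2005). "Attainability of boundary points under reinforcement learning," *Games Econ. Behav.*, **53**, 110-125.

Monderer, D., Shapley, L.S. (1996). "Potential games," *Games Econ. Behav.*, **14**, 124-143.

Nevel'son, M.B., Has'minskii, R.Z. (1976). *Stochastic Approximation and Recursive Estimation*. Providence, RI: American Mathematical Society.

Pemantle, R. (1990). "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probability*, **18**, 698-712.

Raimond, O., Tarrès, P. (2023). "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes," arXiv:2311.02978.

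Swenson, B., Poor, H.V. (2019). "Smooth fictitious play in $N\times2$ potential games," arXiv:1912.00251.

Williams, D. (1991). *Probability with Martingales*. Cambridge, UK: Cambridge University Press.
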